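\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\mE}{\bm E}
\newcommand{\R}{\mathbb R}
\newcommand{\cls}{\langle\mathrm{cls}\rangle}
\newcommand{\sfmax}{\texttt{Softmax}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Attention with Jointly Trained Embeddings\\ Provably Keeps or Drops Each Token}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The embeddings that an attention model learns are understood early in training, or on data of a special form. We describe them at the end of training on any dataset that the model fits. We study the classifier $\sfmax(p^\top\mE_X^\top)\mE_Xv$, with the embedding matrix $\mE$ and the $\cls$ embedding $p$ trained together by gradient flow on the logistic loss. First, $\mE/\log t$ converges to a rank-one matrix $\beta v^\top$. Second, the limit has a gap: every token has either $\beta_s=0$ or $|\beta_s|\ge1$, and a token whose value falls a fixed fraction below the margin late in training never recovers. Third, the value $\beta_s$ of a surviving token is the \emph{reciprocal} of its posterior difference under a reweighting of the data. In particular, all surviving tokens that occur with a single label reach the same size, whatever their frequencies. Every minimal set of tokens that separates the data is the surviving set for an open set of initializations, and a limit with more tokens than training sequences is not locally optimal. The gap also holds for multiclass attention pooling with an arbitrary deep score network and a trainable offset per token.
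\end{abstract}

\section{Introduction}

Much of the theory of attention treats the token embeddings as given and asks which tokens the softmax learns to select \cite{tarzanagh23a,tarzanagh23b,vasudeva24}. In practice the embeddings are trained too, and this creates a feedback loop. A token learns only while it is attended to, and it attracts attention only through what it has learned.

Wu, Shevchenko, Oymak and Mondelli \cite{wu25} studied trained embeddings in the model
\begin{equation}\label{eq:f}
f(X;\mE,p)=\sfmax(p^\top\mE_X^\top)\mE_Xv
=\frac{\sum_{i=1}^T\exp(p^\top E_{x_i})\,E_{x_i}^\top v}{\sum_{j=1}^T\exp(p^\top E_{x_j})},
\end{equation}
where $X=[x_1,\dots,x_T]$ is the input, $E_s$ is the embedding of token $s$, $p$ is the $\cls$ embedding and $v$ is a fixed output vector. They showed that one gradient step makes the \emph{value} $E_s^\top v$ roughly proportional to the signed frequency of $s$. They then froze $\mE$ and trained $p$. If each sequence has one relevant token, and if $p$ converges in direction, its limit is a max-margin vector that selects all relevant tokens. Freezing $\mE$ cuts the feedback loop, so their motivating problem remains open for the training run itself:

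\begin{quote}\centering
\emph{Where do the embeddings end up when $\mE$ and $p$ are trained together?}

\emph{Which statistics of the data does the limit encode?}
\end{quote}

We answer both questions with no model for the data and no assumption of directional convergence. We require that the flow fits the training set at some time, and that its initialization is nondegenerate. Our results are as follows.

\begin{itemize}
\item The embedding matrix satisfies $\mE_t/\log t\to\beta v^\top$ for some vector $\beta$, while $p_t$ is of smaller order (Theorem~\ref{thm:conv}).

\item Each token is either \emph{selected}, with $|\beta_s|\ge1$, or \emph{dropped}, with $\beta_s=0$. Dropping is irreversible and can be detected at a finite time (Theorem~\ref{thm:gap}). Average pooling expresses the same classifiers and has no such gap.

\item For a selected token, $\beta_s$ is the reciprocal of its reweighted posterior difference. Outside one explicit degenerate case, its share of the attention is $\beta_s^2/\|\beta\|^2$ (Theorem~\ref{thm:law}).

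\item We describe which sets of tokens can be selected. On the data of \cite{wu25}, their first step followed by joint training selects exactly the relevant tokens (Theorem~\ref{thm:which}).

\item A gap of the same kind holds for multiclass models whose attention scores come from an arbitrary smooth network plus a trainable offset per token (Theorem~\ref{thm:deep}).
\end{itemize}

\section{Related work}

\paragraph{Implicit bias and margins.}
On separable data, logistic regression converges in direction to the max-margin classifier \cite{soudry18}. For homogeneous networks, Lyu and Li \cite{lyu20} proved that a smoothed normalized margin increases once the data are fitted, and Ji and Telgarsky \cite{ji20} proved directional convergence using Kurdyka's inequality \cite{kurdyka98}. Cai et al.\ \cite{cai25} extended both results to nearly homogeneous networks. They point out that softmax attention violates their conditions. Our proof of Theorem~\ref{thm:conv} follows the strategy of \cite{lyu20,ji20}; the new ingredient is a bound on the failure of homogeneity in terms of the gradient itself. Max-margin token selection with fixed embeddings is studied in \cite{tarzanagh23a,tarzanagh23b,sheen24,vasudeva24}.

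\paragraph{Attention with trained embeddings.}
The early evolution of embeddings is related to token statistics in \cite{wu25,yao26}. Sun and Lu \cite{sun20} studied how the attention score and the value of a word interact. Lu, Mao and Nayak \cite{lu21} proved that the two reinforce each other when each sentence has one topic word and all other words are frozen. Varre, Rofin and Flammarion \cite{varre26} proved that a single softmax vector with free logits and trainable values becomes one-hot under the logistic loss. This corresponds to one training sequence, and they examine tied keys and values experimentally. Vashisht and Ramaswamy \cite{vashisht26} reduce joint training on symmetric orthogonal data to two scalar equations. The rich-get-richer mechanism is thus known. We determine its outcome when many sequences with conflicting labels share tokens, a setting in which attention need not become one-hot.

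\section{Problem setup}

\paragraph{Data model.}
The dataset $(X_k,y_k)_{k=1}^n$ is arbitrary, with $X_k\in\cS^T$ and $y_k\in\{-1,1\}$. Token $s$ occurs $c_{ks}$ times in $X_k$, and every token of the vocabulary $\cS$ occurs somewhere. A set $K\subseteq\cS$ is \emph{separating} if some $w\in\R^K$ satisfies $y_k\sum_{s\in K}c_{ks}w_s>0$ for all $k$.

\paragraph{Architecture.}
We use \eqref{eq:f} with $\mE\in\R^{|\cS|\times d}$, $p\in\R^d$ and $\|v\|=1$. Norms are Euclidean or Frobenius. Write $\theta=(\mE,p)$ and
\[
a_s=E_s^\top p,\quad b_s=E_s^\top v,\quad Z_k=\sum_sc_{ks}e^{a_s},\quad Q_{ks}=\frac{c_{ks}e^{a_s}}{Z_k},\quad m_k=y_k\sum_sQ_{ks}b_s .
\]
Thus $a_s$ is the logit of $s$, $b_s$ is its value, $Q_{ks}$ is its attention in $X_k$, and $m_k=y_kf(X_k)$. With $\Pi=I-vv^\top$, put $\mE^\perp=\mE\Pi$ and $p^\perp=\Pi p$.

\paragraph{Optimization problem.}
Let $\ell(m)=\log(1+e^{-m})$. We run gradient flow on the objective of \cite{wu25}:
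\begin{equation}\label{eq:gf}
\frac{d\theta_t}{dt}=-\nabla\cL(\theta_t),\qquad \cL(\theta)=\frac1n\sum_{k=1}^n\ell(m_k).
\end{equation}
As in \cite{lyu20}, the smoothed margin and the normalized margin are
\[
\tau=\ell^{-1}(n\cL),\qquad \gamma=\tau/\|\theta\| .
\]
When $\tau>0$, it is within $\log 2n$ of $\min_km_k$ (Lemma~\ref{lem:weights}).

\begin{assumption}\label{asm:fit}
$\cL(\theta_0)<(\log2)/n$; equivalently, $\tau_0>0$.
\end{assumption}

This is the usual starting point for the implicit bias of nonlinear models \cite{lyu20,ji20}. Since the time origin can be moved, it covers every trajectory whose loss tends to zero. The sign of $f(X_k)$ is that of $\sum_sc_{ks}e^{a_s}b_s$, so the assumption can be met exactly when $\cS$ is separating.

\begin{assumption}\label{asm:init}
The matrix $\Sigma=p^\perp(p^\perp)^\top-(\mE^\perp)^\top\mE^\perp$ has a positive eigenvalue.
\end{assumption}

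The flow conserves $\Sigma$ (Lemma~\ref{lem:flow}), so this can be checked at initialization. It holds whenever $p^\perp$ is outside the span of the rows of $\mE^\perp$. For the Gaussian initialization of \cite{wu25}, that is almost surely the case if $d\ge|\cS|+2$. It also holds in any dimension $d\ge2$ if $\|p^\perp\|>\|\mE^\perp\|$.

To state uniform bounds, call $\theta_0$ \emph{$H$-regular} if
\[
\tau_0>0,\qquad \|\theta_0\|\le H\tau_0,\qquad \|p_0\|,\|\mE_0^\perp\|\le H,\qquad \lambda_{\max}(\Sigma)\ge1/H .
\]
Any $\theta_0$ satisfying both assumptions is $H$-regular for some $H$.

\paragraph{Reweighted statistics of each token.}
Given weights $\nu_k>0$ on the sequences, the \emph{frequency} and the \emph{posterior difference} of $s$ are
\begin{equation}\label{eq:stats}
D_s=\sum_k\nu_kc_{ks},\qquad \Delta_s=\frac{\sum_k\nu_ky_kc_{ks}}{\sum_k\nu_kc_{ks}}\in[-1,1].
\end{equation}
For $\nu_k=1/(nT)$, the product $D_s\Delta_s$ is the average signed frequency $\alpha_s$ of \cite{wu25}, and $\Delta_s$ is the horizontal axis of their figures. Following them, we call $s$ \emph{irrelevant} if $\alpha_s=0$, and \emph{completely positive} (\emph{negative}) if it occurs only with label $1$ (label $-1$).

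From now on $D_s$ and $\Delta_s$ use the weights produced by training:
\begin{equation}\label{eq:weights}
\lambda_k=\frac{1+e^\tau}{1+e^{m_k}},\qquad \nu_k=\frac{\lambda_k}{Z_k},\qquad M_s=\sum_k\lambda_kQ_{ks}=e^{a_s}D_s .
\end{equation}
Here $\lambda_k$ is the weight of $X_k$ in the gradient, and $\sum_k\lambda_k\to1$ as $\tau\to\infty$. Hence $M_s$ is the \emph{attention share} of $s$ on the sequences that drive training.

\section{Main theoretical results}\label{sec:main}

We first show that the embeddings have a limit, then that the limit has a gap, and then how its entries depend on the data. The last two subsections concern the selected set and deeper models. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Joint gradient flow converges to rank-one embeddings}

\begin{theorem}\label{thm:conv}
Under Assumption~\ref{asm:fit}, in any dimension, $\gamma_t$ is nondecreasing, $\tau_t/\log t\to1$, and
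\[
\|p_t\|+\|\mE_t^\perp\|=O\big(\sqrt{\tau_t\log\tau_t}\big).
\]
Moreover, there is a nonzero $\beta\in\R^{\cS}$ such that $\mE_t/\log t\to\beta v^\top$ and $\gamma_t\to1/\|\beta\|$.
\end{theorem}

\begin{proof}[Proof sketch]
Replacing $(\mE,p)$ by $(c\mE,p/c)$ multiplies $f$ by $c$. This gives $\|\nabla\tau\|\ge\gamma$, which makes $\gamma$ monotone. The obstacle to homogeneity is the derivative of $\tau$ under a rescaling of the logits. We sort the logits and split this derivative over consecutive gaps. Large gaps contribute little because the softmax saturates, and small gaps contribute at most the gradient times a logarithm. This bounds $p$. It also yields a Kurdyka-type inequality, from which $\theta_t/\|\theta_t\|$ has finite length.
\end{proof}

\subsection{Each token is either selected or dropped for good}

\begin{theorem}[All or nothing]\label{thm:gap}
Let Assumptions~\ref{asm:fit} and~\ref{asm:init} hold.
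\begin{enumerate}
\item Every token is either \emph{selected}, meaning $|\beta_s|\ge1$, or \emph{dropped}, meaning $\|E_s\|=O(\sqrt{\tau_t\log\tau_t})$ and hence $\beta_s=0$. Every sequence $X_k$ contains a token with $y_k\beta_s\ge1$.
\item Let $\theta_0$ be $H$-regular and $\epsilon\in(0,1)$. There is a number $\tau_*$, depending only on the dataset, $H$ and $\epsilon$, with the following property. If at some time $\tau_t\ge\tau_*$ and $|E_s^\top v|\le(1-\epsilon)\tau_t$, then the same holds at all later times and $s$ is dropped.
\end{enumerate}
\end{theorem}

Late training therefore performs backward elimination. The margin is a rising threshold, and a token that falls behind it is removed, however well it predicts the label.

\begin{proof}[Proof sketch]
If $|b_s|\le(1-\epsilon)\tau$, then attending to $s$ lowers the margin of every sequence containing it, whatever the label. So there is no cancellation in $\partial\tau/\partial a_s$, which is at most $-\epsilon\tau M_s$, whereas $|\partial\tau/\partial b_s|\le M_s$. The push on the value is thus smaller than the full gradient by a factor of order $\tau$.

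Keys and values share one embedding, so the push on the logit also moves the value, with coefficient $p^\top v$. If this coefficient is small, its effect is negligible. If it is large, attention is essentially max-pooling over the values. We show that $s$ then receives almost no attention in any sequence.
\end{proof}

\subsection{Selected tokens encode the reciprocal of their posterior difference}

Call $\beta$ \emph{degenerate} if, for one of the labels $y$, every token that occurs with label $y$ has $\beta_s=y$. This cannot happen if each class contains a dropped token. It also requires that the other label be given exactly by the presence of a token from a fixed list.

\begin{theorem}\label{thm:law}
Under Assumptions~\ref{asm:fit} and~\ref{asm:init}, there is a set of times $\cG$ with $\int_{t\notin\cG}d\log\tau_t<\infty$ such that, as $t\to\infty$ in $\cG$:
\begin{enumerate}
\item Every dropped token has $M_s=o(1/\log t)$.
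\item Every selected token has $\Delta_s\to1/\beta_s$, that is,
\[
E_s^\top v=(1+o(1))\,\frac{\log t}{\Delta_s}.
\]
\item If $\beta$ is not degenerate, then $M_s\to\beta_s^2/\|\beta\|^2$ for all $s$, and every selected token has
\[
E_s^\top p=\log\frac1{D_s\Delta_s^2}-2\log\|\beta\|+o(1).
\]
\end{enumerate}
In particular, $\beta_s\in\{0,1\}$ for completely positive tokens and $\beta_s\in\{0,-1\}$ for completely negative ones.
\end{theorem}

The half-line has infinite mass under $d\log\tau_t$, so the excluded times are a vanishing fraction of training on this scale.

The theorem differs sharply from the one-step law of \cite[Lemma 4.1]{wu25}. After one step the value is proportional to frequency times posterior difference. In the limit the frequency factor is gone, and the reweighted posterior difference is inverted. An ambiguous token survives only if it is large enough to outweigh the sequences in which it points the wrong way. Frequency moves into the logit, which is an even function of the value minus the log-frequency.

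Values with $|\beta_s|>1$ do occur. Give $[s,s,s']$ the label $1$ and $[s,s',s']$ the label $-1$. If $|\beta_s|,|\beta_{s'}|\le1$, attention would have to concentrate on different tokens in the two sequences. This is impossible, because its odds in them differ by a factor of $4$.

\subsection{The selected tokens form a separating set}

Let $K=\{s:\beta_s\ne0\}$. Define the margin of the one-step classifier by
\[
\bar\alpha=\min_k\frac{y_k}{T}\sum_sc_{ks}\alpha_s .
\]

\begin{theorem}\label{thm:which}
\leavevmode
\begin{enumerate}
\item Under Assumptions~\ref{asm:fit} and~\ref{asm:init}, $K$ is separating. Conversely, if $d\ge2$, every inclusion-minimal separating set equals $K$ for a nonempty open set of initializations.
\item Under the same assumptions, suppose $|K|>n$. Then for every $\epsilon>0$ and all large $t$ there is $\tilde\theta$ with $\|\tilde\theta-\theta_t\|\le\epsilon\|\theta_t\|$ and $\gamma(\tilde\theta)>1/\|\beta\|$. The flow restarted at $\tilde\theta$ thus ends with a strictly larger normalized margin.
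\item Suppose $\bar\alpha>0$. Draw all $E_s$ and $p$ independently from $\mathcal N(0,I/d)$, take one gradient step of size $\eta$, and then run \eqref{eq:gf}. For every large enough $\eta$, with probability tending to one as $d\to\infty$, both assumptions hold after the step and
\[
K\subseteq\{s:|\alpha_s|\ge\bar\alpha\},\qquad\text{so that}\qquad |K|\le1/\bar\alpha .
\]
Suppose in particular that each sequence has one completely positive or negative token and that its other tokens are irrelevant. Then $\bar\alpha>0$, and on the same event $K$ consists exactly of the completely positive and negative tokens, and in every sequence the attention on its relevant token tends to $1$.
\end{enumerate}
\end{theorem}

The last statement is the joint-training counterpart of \cite[Theorem 4.3]{wu25}. It needs no convergence hypothesis, and it excludes all irrelevant tokens.

Outside that data model, completely positive tokens can be dropped. Take positive sequences $[P,P_j]$ and negative sequences $[N,N_j]$ for $j=1,\dots,m$, with $m\ge2$. Then $|\alpha_{P_j}|=|\alpha_{N_j}|=1/(4m)<\bar\alpha$, so part 3 gives $K=\{P,N\}$. By contrast, average pooling ($p$ frozen at $0$) converges to the max-margin linear classifier \cite{soudry18}. It has $\beta_{P_j}=2/(m+1)$, a value that Theorem~\ref{thm:gap} forbids.

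\subsection{The gap persists for deep attention scores}

Let the labels lie in $\{1,\dots,J\}$, which includes next-token prediction. Consider the class scores
\begin{equation}\label{eq:deep}
F(X)=V(W)\sum_{i=1}^Tq_iE_{x_i},\qquad q=\sfmax\big((o_{x_i}+h_i(X;\widehat\mE,\phi))_{i\le T}\big).
\end{equation}
The rows of $\widehat\mE$ are $E_s/\|E_s\|$, and $o_s$ is a scalar offset for token $s$. The function $h$ is any smooth function, for example a transformer of any depth with positional encodings and weights $\phi$. The entries of the $J\times d$ matrix $V(W)$ are homogeneous polynomials of degree $L-1\ge0$ in $W$. This covers a fixed head, a trained head, and a product of trained matrices. We train all of $\theta=(\mE,W,o,\phi)$ on the average cross-entropy loss $\cL$, and again put $\tau=\ell^{-1}(n\cL)$.

\begin{theorem}\label{thm:deep}
Consider a gradient flow for \eqref{eq:deep} that is defined, with nonzero embeddings, for all $t\ge0$, and has $\cL(\theta_0)<(\log2)/n$. Then $\tau_t\to\infty$, and every token satisfies
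\[
\text{either}\qquad\|E_s\|=\Theta(\tau_t^{1/L})\qquad\text{or}\qquad\|E_s\|=O(\log\tau_t).
\]
\end{theorem}

\section{Conclusions and limitations}

When embeddings and attention are trained together, the softmax divides the vocabulary in two. Selected tokens grow at least as fast as the margin, with values set by their reweighted posterior differences. All other tokens become negligible and do not return.

Our results concern gradient flow after the data are fitted. They do not cover non-separable data or the finite-time AdamW experiments of \cite{wu25}. The weights $\nu_k$ are produced by the trajectory, and the selected set depends on the initialization, as Theorem~\ref{thm:which} shows it must in general. We prove that a limit with more than $n$ tokens is not locally optimal. We do not prove that a random initialization avoids such limits, and we regard this as the main remaining question.

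\appendix

\paragraph{Additional notation.}
Put $\kappa=p^\top v$, $g(m)=-\ell'(m)=1/(1+e^m)$, and
\[
A_s=\sum_k\lambda_kQ_{ks}(y_kb_s-m_k),\qquad B_s=\sum_k\lambda_ky_kQ_{ks}=M_s\Delta_s,\qquad \mu=\sum_k\lambda_km_k .
\]
Note that $a=\kappa b+\mE^\perp p^\perp$. Positive constants $c,C$ may change from line to line.

\section{Technical lemmas}

\begin{lemma}\label{lem:weights}
We have $\nabla\tau=\sum_k\lambda_k\nabla m_k$ and $\nabla\cL=-g(\tau)\nabla\tau/n$. If $\tau>0$, then
\begin{gather*}
1\le\sum_k\lambda_k\le1+e^{-\tau},\qquad \lambda_k\le2e^{\tau-m_k},\qquad \tau\le\min_km_k\le\tau+\log2n,\\
0\le\sum_k\lambda_k(m_k-\tau)\le n,\qquad \tau\le\mu\le\tau+n+1 .
\end{gather*}
\end{lemma}

\begin{proof}
Differentiating $\ell(\tau)=\sum_k\ell(m_k)$ gives the gradient formulas, since $\lambda_k=g(m_k)/g(\tau)$. The same identity gives $\tau\le m_k$. We have $g=1-e^{-\ell}$, and $x\mapsto1-e^{-x}$ is subadditive and at most $x$ on $[0,\infty)$. Hence
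\[
g(\tau)\le\sum_kg(m_k)\le\ell(\tau)\le e^{-\tau},
\]
which bounds $\sum_k\lambda_k$. The bound on $\lambda_k$ follows from $1+e^\tau\le2e^\tau$. Some $\lambda_k$ is at least $1/n$, and for that $k$ we get $m_k\le\tau+\log2n$. The last two claims follow from $xe^{-x}\le1/2$ and $\mu-\tau=\sum_k\lambda_k(m_k-\tau)+\tau(\sum_k\lambda_k-1)$.
\end{proof}

\begin{lemma}\label{lem:grad}
We have $\nabla_{\mE}\tau=Ap^\top+Bv^\top$, $\nabla_p\tau=\mE^\top A$ and $\sum_sA_s=0$. If $\tau>0$, then
\begin{gather}
|B_s|\le M_s,\qquad |A_s|\le2\|\theta\|M_s,\qquad -A_s\ge(\tau-|b_s|)M_s,\label{eq:token}\\
\gamma\le1,\qquad\gamma\le\|\nabla\tau\|\le4\|\theta\|^2+2,\qquad \|A\|\,\|p^\perp\|\le\|\nabla\tau\|,\label{eq:size}\\
\ip{p}{\nabla_p\tau}=\ip aA,\qquad \ip{\theta}{\nabla\tau}=\mu+2\ip aA .\label{eq:euler}
\end{gather}
\end{lemma}

\begin{proof}
As a function of $(a,b)$, the margin $m_k$ has partial derivatives $Q_{ks}(y_kb_s-m_k)$ in $a_s$ and $y_kQ_{ks}$ in $b_s$. The former sum to zero over $s$. The chain rule with $a=\mE p$ and $b=\mE v$ gives the gradients. Both \eqref{eq:token} and $\gamma\le1$ follow from $\tau\le m_k\le\max_s|b_s|\le\|\theta\|$.

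Since $\ip bB=\mu$, we have $\ip{\mE}{\nabla_{\mE}\tau}=\ip aA+\mu$ and $\ip p{\nabla_p\tau}=\ip aA$. Their sum gives \eqref{eq:euler}. Their difference gives $\ip{(\mE,-p)}{\nabla\tau}=\mu\ge\tau$, so $\|\nabla\tau\|\ge\gamma$. Next, $\|\nabla\tau\|\le\|A\|\|\theta\|+\|B\|\le4\|\theta\|^2+2$, because $\sum_sM_s\le2$. Finally, $(\nabla_{\mE}\tau)\Pi=A(p^\perp)^\top$.
\end{proof}

\begin{lemma}[Rescaling the logits]\label{lem:scale}
There is $C$, depending only on $|\cS|$ and $T$, such that whenever $\tau>0$,
\[
|\ip aA|\le C(1+\|\nabla\tau\|)\log(2+\|\theta\|).
\]
\end{lemma}

\begin{proof}
If $\|p\|\le1$, then $|\ip aA|\le\|\nabla\tau\|$ by \eqref{eq:euler}. Assume $\|p\|>1$. Then $\|A\|\le\|Ap^\top\|\le\|\nabla\tau\|+2$.

Number the tokens so that $a_1\ge\dots\ge a_{|\cS|}$. Put $\delta_j=a_j-a_{j+1}$ and $G_j=\sum_{s\le j}A_s$. Since $\sum_sA_s=0$, summation by parts gives $\ip aA=\sum_{j<|\cS|}\delta_jG_j$. Pairs of tokens that both have index at most $j$ cancel in $G_j$, so
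\[
G_j=\sum_k\lambda_ky_k\sum_{s\le j<s'}Q_{ks}Q_{ks'}(b_s-b_{s'}).
\]
If $X_k$ contains no token $s\le j$, its term vanishes. Otherwise $\sum_{s'>j}Q_{ks'}\le Te^{-\delta_j}$. Hence $|G_j|\le4T\|\theta\|e^{-\delta_j}$.

Let $\Lambda=2\log(2+\|\theta\|)>1$. If $\delta_j>\Lambda$, then $\delta_j|G_j|\le4T\|\theta\|\Lambda e^{-\Lambda}\le T\Lambda$. If $\delta_j\le\Lambda$, then $\delta_j|G_j|\le\Lambda\sqrt{|\cS|}\,\|A\|$. Summing over $j$ finishes the proof.
\end{proof}

\section{Properties of the flow after the data are fitted}

The flow \eqref{eq:gf} exists for all $t\ge0$, since $\|\theta_t-\theta_0\|^2\le t\cL(\theta_0)$. Under Assumption~\ref{asm:fit}, Lemmas~\ref{lem:weights} and~\ref{lem:grad} give
\begin{equation}\label{eq:clock}
\frac d{dt}(\tau+e^\tau)=\frac{\|\nabla\tau\|^2}n>0 .
\end{equation}
We may therefore use $\tau$ as the time variable. \emph{A prime on a function of the trajectory denotes $d/d\tau$}, so that
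\begin{equation}\label{eq:prime}
\theta'=\nabla\tau/\|\nabla\tau\|^2 .
\end{equation}

\begin{lemma}\label{lem:flow}
The matrix $\Sigma$ is constant along any solution of \eqref{eq:gf}. Under Assumption~\ref{asm:fit}, $\gamma_t$ is nondecreasing and $\tau_t/\log t\to1$. If moreover $1/\gamma_0,\|p_0\|,\|\mE_0^\perp\|\le H$, then whenever $\tau\ge2$,
\[
\|p\|\le C\sqrt{\tau\log\tau},\qquad \|\mE^\perp\|\le\|p^\perp\|+H,\qquad \|p^\perp\|^2\ge\lambda_{\max}(\Sigma),
\]
where $C$ depends only on the dataset and $H$.
\end{lemma}

\begin{proof}
The velocities of $\mE^\perp$ and $p^\perp$ are the same scalar multiple of $A(p^\perp)^\top$ and $(\mE^\perp)^\top A$. The terms of $d\Sigma/dt$ therefore cancel; this is the usual balance law of a factorization \cite{du18}. The trace of $\Sigma$ gives the bound on $\|\mE^\perp\|$, and $\Sigma\preceq p^\perp(p^\perp)^\top$ gives the lower bound on $\|p^\perp\|$.

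By \eqref{eq:size} and \eqref{eq:prime}, $(\log\|\theta\|)'\le1/(\|\theta\|\|\nabla\tau\|)\le1/\tau$. So $\gamma$ is nondecreasing. In particular $\|\theta\|\le\tau/\gamma_0$ and $\|\nabla\tau\|\ge\gamma_0$. Integrating \eqref{eq:clock} gives
\[
ct\le\tau_t+e^{\tau_t}\le\tau_0+e^{\tau_0}+Ct(1+\tau_t)^4,
\]
so $\tau_t/\log t\to1$. Finally, \eqref{eq:euler} and Lemma~\ref{lem:scale} give
\[
(\|p\|^2)'=2\ip aA/\|\nabla\tau\|^2\le C\log(2+H\tau),
\]
which we integrate.
\end{proof}

Let $\gamma_*=\lim_t\gamma_t\in(0,1]$. At any $\theta$ with $\tau>0$, define
\[
R=\|\theta\|,\qquad\hat\theta=\theta/R,\qquad\rho=\ip{\hat\theta}{\nabla\tau},\qquad\omega=\nabla\tau-\rho\hat\theta,\qquad\xi=\frac{\|\omega\|}{\|\nabla\tau\|},\qquad u=\log\frac{\gamma_*}{\gamma}.
\]
By \eqref{eq:size}, \eqref{eq:euler} and Lemmas~\ref{lem:weights} and~\ref{lem:scale}, there is $C_1$ such that
\begin{equation}\label{eq:radial}
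|\rho-\gamma|\le C_1\|\nabla\tau\|\frac{\log R}R\qquad\text{whenever }\gamma\ge\gamma_0\text{ and }R\ge3 .
\end{equation}
Fix $R_0\ge3$ with $C_1(\log R)/R\le1/4$ for all $R\ge R_0$, and let
\[
\cU=\{\theta:\ R\ge R_0,\ \gamma_0\le\gamma<\gamma_*,\ \xi\ge R^{-1/2}\}.
\]

A set or function is \emph{definable} if it is given by a first-order formula over $\R$ built from real polynomials, inequalities and $\exp$. All functions of $\theta$ above are definable, and so is $\cU$. By Wilkie's theorem \cite{wilkie96} and \cite[Chapters 3, 6 and 7]{dries98}:
\begin{enumerate}
\item[(O1)] A definable subset of $\R$ is a finite union of points and intervals.
\item[(O2)] A definable family of nonempty sets has a definable choice function.
\item[(O3)] A definable real function on $(0,u_0)$ is $C^1$ and monotone on some $(0,u_1)$.
\end{enumerate}
The next lemma adapts the curve argument of \cite{kurdyka98} to the unbounded set $\cU$.

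\begin{lemma}\label{lem:kl}
There are $u_0>0$ and an integrable function $\psi\ge0$ on $(0,u_0)$ such that $1/\xi(\theta)\le\psi(u(\theta))$ for all $\theta\in\cU$ with $u(\theta)<u_0$.
\end{lemma}

\begin{proof}
By (O1), for small $u_0$ the image of $\cU$ under $u$ either misses $(0,u_0)$ or contains it. In the first case there is nothing to prove. In the second, let
\[
\varphi(x)=\inf\{\xi(\theta):\theta\in\cU,\ u(\theta)=x\}.
\]
By (O2) there is a definable curve $x\mapsto\theta(x)\in\cU$ with $u(\theta(x))=x$ and $\xi(\theta(x))<\varphi(x)+x$. Shrink $u_0$ using (O1) and (O3). Then the curve is $C^1$, the norm $R$ and each coordinate of $\hat\theta$ are monotone along it, and one of $\varphi(x)\le x$ and $\varphi(x)>x$ holds on all of $(0,u_0)$.

We have $\nabla\log\gamma=((\rho-\gamma)\hat\theta+\omega)/\tau$. Differentiating $u(\theta(x))=x$ therefore gives
\[
1\le\frac{|\rho-\gamma|}{\gamma R}\Big|\frac{dR}{dx}\Big|+\frac{\|\omega\|}\gamma\Big\|\frac{d\hat\theta}{dx}\Big\| .
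\]
If $\xi\le1/2$, then $|\rho|\ge\frac{\sqrt3}2\|\nabla\tau\|$, while \eqref{eq:radial} gives $|\rho|\le\gamma+\frac14\|\nabla\tau\|$. So $\|\nabla\tau\|\le2\gamma$. Insert this and \eqref{eq:radial} in the last display, and divide by $\xi\ge R^{-1/2}$. Allowing also for $\xi>1/2$, we obtain
\[
\frac1{\varphi(x)+x}\le\frac1{\xi(\theta(x))}\le2+2C_1\frac{\log R}{R^{3/2}}\Big|\frac{dR}{dx}\Big|+2\Big\|\frac{d\hat\theta}{dx}\Big\| .
\]
The right side is integrable on $(0,u_0)$. Indeed, $R\ge R_0$ is monotone, $R^{-3/2}\log R$ is integrable on $[R_0,\infty)$, and the coordinates of $\hat\theta$ are bounded and monotone. This rules out $\varphi(x)\le x$. Hence $\varphi(x)>x$, and $\psi(x)=2/(\varphi(x)+x)\ge1/\varphi(x)$ has the required properties.
\end{proof}

\section{Proofs for Section \ref{sec:main}}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:conv}}

By Lemma~\ref{lem:flow}, only the existence of $\beta$ remains. From \eqref{eq:prime},
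\begin{equation}\label{eq:angle}
\|\hat\theta'\|=\frac\xi{R\|\nabla\tau\|},\qquad -u'=\frac1\tau-\frac\rho{R\|\nabla\tau\|^2}.
\end{equation}
We have $1/\tau\ge1/(R\|\nabla\tau\|)$ and $\rho/\|\nabla\tau\|\le\sqrt{1-\xi^2}\le1-\xi^2/2$. Thus
\[
-u'\ge\frac{\xi^2}{2R\|\nabla\tau\|}=\frac\xi2\|\hat\theta'\| .
\]
If $u$ reaches $0$, then $\xi=0$ afterwards and $\hat\theta$ is constant. Otherwise, at all late times $0<u<u_0$ and $R\ge\tau\ge R_0$. When $\xi\ge R^{-1/2}$ we apply Lemma~\ref{lem:kl}, and when $\xi<R^{-1/2}$ we use the first identity in \eqref{eq:angle}. Together they give
\[
\|\hat\theta'\|\le-2\psi(u)u'+\tau^{-3/2}/\gamma_0 .
\]
Both terms are integrable in $\tau$, so $\hat\theta$ converges. Hence $\theta/\tau=\hat\theta/\gamma$ converges to a vector of norm $1/\gamma_*$. By Lemma~\ref{lem:flow} its components $p$ and $\mE^\perp$ vanish, so it has the form $(\beta v^\top,0)$. \qed

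\subsection{Proof of Theorem \ref{thm:gap}}

We start with part 2. Constants here depend only on the dataset, $H$ and $\epsilon$, and we take $\tau$ larger than such a constant. Put $r=\|p^\perp\|$ and $U=\max_j|a_j-\kappa b_j|$. Lemma~\ref{lem:flow} and \eqref{eq:size} give
\[
\|\theta\|\le H\tau,\qquad\|\nabla\tau\|\ge1/H,\qquad H^{-1/2}\le r\le C\sqrt{\tau\log\tau},\qquad U\le r(r+H)\le Cr^2 .
\]
By Lemma~\ref{lem:grad}, $b_s'=(B_s+\kappa A_s)/\|\nabla\tau\|^2$. We claim that
\begin{equation}\label{eq:slow}
|b_s|\le(1-\epsilon)\tau\qquad\Longrightarrow\qquad|b_s'|\le C\sqrt{(\log\tau)/\tau}.
\end{equation}

\emph{Case 1: $\epsilon|\kappa|\tau\le8(U+\log\tau)$.} By \eqref{eq:token}, $|B_s|\le M_s\le|A_s|/(\epsilon\tau)$. By \eqref{eq:size}, $|A_s|\le\|\nabla\tau\|/r$. Therefore
\[
|b_s'|\le\frac{1+8U+8\log\tau}{\epsilon\tau r\|\nabla\tau\|}\le C\,\frac{r+\log\tau}\tau\le C\sqrt{\frac{\log\tau}\tau}.
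\]

\emph{Case 2: $\epsilon|\kappa|\tau>8(U+\log\tau)$.} Negating $v$ and all labels leaves the loss unchanged, so we may assume $\kappa>0$. Let $X_k$ contain $s$, and let $\bar b$ be the largest value in $X_k$. Any token $j$ of $X_k$ with $b_j\le\bar b-\epsilon\tau/2$ satisfies
\begin{equation}\label{eq:maxpool}
Q_{kj}\le c_{kj}\exp(-\epsilon\kappa\tau/2+2U)\le c_{kj}\tau^{-4}.
\end{equation}
It follows that
\[
f(X_k)\ge\bar b-\epsilon\tau/2-2HT\tau^{-3}>b_s-\epsilon\tau\ge-\tau .
\]
Since $|f(X_k)|=m_k\ge\tau$, this forces $f(X_k)\ge\tau$. Hence $\bar b\ge\tau\ge b_s+\epsilon\tau$, and \eqref{eq:maxpool} applies to $s$ itself. This holds for every sequence containing $s$, so $M_s\le2T\tau^{-4}$. Now \eqref{eq:token} gives $|b_s'|\le H^2(1+2\|\theta\|^2)M_s\le C\tau^{-2}$, which proves \eqref{eq:slow}.

Choose $\tau_*$ so that, for $\tau\ge\tau_*$, \eqref{eq:slow} holds and its bound is less than $1-\epsilon$. Then $(1-\epsilon)\tau-|b_s|$ has positive derivative whenever it vanishes, so once nonnegative it stays so. Integrating \eqref{eq:slow} gives $|b_s|=O(\sqrt{\tau\log\tau})$. With the bound on $\mE^\perp$, this shows that $s$ is dropped.

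For part 1, if $|\beta_s|<1$ then part 2 applies at all late times with $\epsilon=(1-|\beta_s|)/2$. The last assertion follows by dividing $\tau\le m_k\le\max_{s\in X_k}y_kb_s$ by $\tau$ and taking the limit. \qed

\subsection{Proof of Theorem \ref{thm:law}}

Let $\chi=1-(\gamma/\|\nabla\tau\|)(\rho/\|\nabla\tau\|)\ge0$. By \eqref{eq:angle}, $\int\chi\,d\tau/\tau=\log(\gamma_*/\gamma_0)<\infty$. Choose $\tau^{(j)}\uparrow\infty$ so that the integral beyond $\tau^{(j)}$ is at most $4^{-j}$. From each interval $[\tau^{(j)},\tau^{(j+1)})$ remove the points where $\chi>2^{-j}$. They have mass at most $2^{-j}$ under $d\tau/\tau$. Let $\cG$ be the set of remaining times.

Along $\cG$ we have $\chi\to0$. Both ratios in $\chi$ are at most $1$ and the first is positive, so both tend to $1$. Hence $\nabla\tau\to\gamma_*\lim\hat\theta=(\beta v^\top,0)/\|\beta\|^2$. Multiplying $\nabla_{\mE}\tau$ by $v$ and by $\Pi$ gives
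\begin{equation}\label{eq:kkt}
B+\kappa A\to\beta/\|\beta\|^2,\qquad\|A\|\,\|p^\perp\|\to0 .
\end{equation}
Since $\|p^\perp\|$ is bounded below, $A\to0$. For a dropped token, the last inequality in \eqref{eq:token} now gives $\tau M_s\to0$, which is part 1.

Every sequence of times tending to infinity in $\cG$ has a subsequence of one of the following two kinds. It suffices to prove parts 2 and 3 along each kind.

\emph{Case 1: $|\kappa|\le\|p^\perp\|$.} By \eqref{eq:kkt}, $\kappa A\to0$ and $B\to\beta/\|\beta\|^2$. The definition of $A_s$ reads
\[
\tau M_s=b_sB_s-A_s-\sum_k\lambda_kQ_{ks}(m_k-\tau).
\]
The last sum lies in $[0,n]$ by Lemma~\ref{lem:weights}. Dividing by $\tau$ gives $M_s\to\beta_s^2/\|\beta\|^2$. For a selected token, $\Delta_s=B_s/M_s\to1/\beta_s$. The formula for the logit follows from $M_s=e^{a_s}D_s$.

\emph{Case 2: $|\kappa|>\|p^\perp\|$, and $\kappa$ has constant sign.} By the symmetry used above, assume $\kappa>0$. Then $\kappa$ is bounded below, and $\|a-\kappa b\|\le\kappa\|\mE^\perp\|=o(\kappa\tau)$. So $a/(\kappa\tau)\to\beta$.

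Let $\bar\beta_k=\max_{s\in X_k}\beta_s$. Eventually $Q_{ks}\le e^{-c\tau}$ whenever $\beta_s\ne\bar\beta_k$. Hence $m_k/\tau\to y_k\bar\beta_k$, and this limit is at least $1$. If it exceeds $1$, then eventually $\lambda_k\le e^{-c\tau}$ by Lemma~\ref{lem:weights}. Therefore
\[
\lambda_kQ_{ks}\le e^{-c\tau}\qquad\text{unless }y_k\beta_s=1 .
\]
Let $s$ be selected. By \eqref{eq:token}, $|B_s+\kappa A_s|\le(1+2\|\theta\|^2)M_s$, and by \eqref{eq:kkt} the left side has a positive limit. So $M_s\ge c\tau^{-2}$. All but an exponentially small fraction of $M_s$ thus comes from sequences with $y_k\beta_s=1$. It follows that $\beta_s=\pm1$ and $\Delta_s\to\beta_s=1/\beta_s$, which is part 2.

Finally, a negative sequence has $\bar\beta_k\le-1$, so all its tokens are selected and have $\beta_s=-1$. Thus $\beta$ is degenerate, and this case does not arise under the hypothesis of part 3.

The last assertion of the theorem follows from part 2, since $\Delta_s$ is identically $1$ for a completely positive token and $-1$ for a completely negative one. \qed

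\subsection{Proof of Theorem \ref{thm:which}}

\paragraph{Part 1.}
Dropped tokens contribute $o(\tau)$ to $m_k\ge\tau$. So at late times the weights $w_s=e^{a_s}b_s$, $s\in K$, separate the data.

Conversely, let $K_0$ be a minimal separating set with weights $w$, extended by zero to $\cS$. Let $\zeta\perp v$ be a unit vector, and start from $\theta_0=(\eta wv^\top,\zeta)$. Attention is uniform, so $\min_km_k\ge c\eta$. Also $\|p_0\|=1$, $\mE_0^\perp=0$ and $\lambda_{\max}(\Sigma)=1$. By Lemma~\ref{lem:weights}, for all large $\eta$ the point $\theta_0$ is $H$-regular, with strict inequalities and with $H$ independent of $\eta$.

Fix such an $\eta$ with $\tau_0>\tau_*$, where $\tau_*$ is given by Theorem~\ref{thm:gap} for $\epsilon=1/2$. These strict inequalities, and $|b_s|<\tau_0/2$ for $s\notin K_0$, hold in a neighborhood of $\theta_0$. From that neighborhood $K\subseteq K_0$. Since $K$ is separating, minimality gives $K=K_0$.

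\paragraph{Part 2.}
We may assume $\epsilon\le1$. Let $j\ge2$. Since $m_k\ge\tau$ and $b/\tau\to\beta$, the weights $w_s=e^{a_s}$ at a late time satisfy
\begin{equation}\label{eq:cone}
\sum_sw_sc_{ks}\big(y_k\beta_s-1+1/j\big)>0\qquad\text{for all }k .
\end{equation}
The left sides form a conic combination of $|\cS|$ vectors in $\R^n$. By Carath\'eodory's theorem for cones, \eqref{eq:cone} also holds for some $w\ge0$ with at most $n$ nonzero entries. Some token of $K$ then has zero weight, and one token $s_*\in K$ has zero weight for infinitely many $j$.

Obtain $\tilde\beta$ from $\beta$ by multiplying $\beta_{s_*}$ by $1-\epsilon/2$. Then $\|\tilde\beta\|<\|\beta\|$. Fix one of those $j$ with $(1-1/j)/\|\tilde\beta\|>1/\|\beta\|$. The inequalities \eqref{eq:cone} hold with $\tilde\beta$ in place of $\beta$, and they persist when the zero weights are made slightly positive. Let $\tilde a$ be the logarithms of the resulting weights.

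Assumption~\ref{asm:init} implies $d\ge2$. Take a unit vector $\zeta\perp v$ and set
\[
\tilde\theta=(\tau_t\tilde\beta v^\top+\tilde a\zeta^\top,\ \zeta).
\]
Its logits are $\tilde a$ and its values are $\tau_t\tilde\beta$, so all its margins exceed $(1-1/j)\tau_t$. By Lemma~\ref{lem:weights},
\[
\liminf_{t\to\infty}\gamma(\tilde\theta)\ge\frac{1-1/j}{\|\tilde\beta\|}>\frac1{\|\beta\|},\qquad\text{while}\qquad\frac{\|\tilde\theta-\theta_t\|}{\|\theta_t\|}\to\frac{\|\tilde\beta-\beta\|}{\|\beta\|}\le\frac\epsilon2 .
\]
The statement about the restarted flow follows from the monotonicity of $\gamma$.

\paragraph{Part 3.}
First suppose that the initial vectors $(E_s)_s$, $p$ and $v$ are exactly orthonormal. Then $a=b=0$, so the step leaves $p$ unchanged and adds $\eta\alpha_sv/2$ to $E_s$, as in \cite[Lemma 4.1]{wu25}. After the step,
\[
a=0,\quad b=\eta\alpha/2,\quad\min_km_k=\eta\bar\alpha/2,\quad\|p\|=1,\quad\|\mE^\perp\|^2=|\cS|,\quad\lambda_{\max}(\Sigma)=1 .
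\]
Choose $\epsilon\in(0,1/2)$ such that $|\alpha_s|<\bar\alpha$ implies $|\alpha_s|<(1-2\epsilon)\bar\alpha$. By Lemma~\ref{lem:weights}, there is $H$ such that the following hold, with strict inequalities, for all large $\eta$: the new point is $H$-regular, $\tau>\tau_*$, and $|b_s|<(1-\epsilon)\tau$ whenever $|\alpha_s|<\bar\alpha$. Neither $H$ nor $\tau_*$ depends on $d$.

Fix such an $\eta$. The quantities in these inequalities are continuous functions of the Gram matrix of $(E_s)_s$, $p$ and $v$. By Lemma~\ref{lem:grad}, the Gram matrix after the step is a continuous function of the one before it. Under the Gaussian initialization, the latter tends to the identity in probability as $d\to\infty$. So the inequalities hold with probability tending to one, and Theorem~\ref{thm:gap} gives $K\subseteq\{s:|\alpha_s|\ge\bar\alpha\}$. The bound on $|K|$ follows from $\sum_s|\alpha_s|\le1$.

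In the special case, let $s_k$ be the relevant token of $X_k$. Then $y_k\alpha_{s_k}>0$ and the other tokens of $X_k$ have $\alpha_s=0$. So $\bar\alpha>0$ and all irrelevant tokens are dropped. Every sequence contains a selected token, so $s_k$ is selected, and $\beta_{s_k}=y_k$ by Theorem~\ref{thm:law}. Finally, $\tau\le m_k=Q_{ks_k}\tau+o(\tau)$ gives $Q_{ks_k}\to1$. \qed

\subsection{Proof of Theorem \ref{thm:deep}}

Let $Q_{ks}$ be the total attention on token $s$ in $X_k$, and let $z_k=\sum_sQ_{ks}E_s$. The cross-entropy on $X_k$ equals $\ell(m_k)$, where now
\[
m_k=-\log\sum_{j\ne y_k}\exp\big(F_j(X_k)-F_{y_k}(X_k)\big).
\]
Define $\lambda_k$ as in \eqref{eq:weights} and put $M_s=\sum_k\lambda_kQ_{ks}$. Lemma~\ref{lem:weights} holds unchanged.

Let $w_k$ be the gradient of $m_k$ with respect to $z_k$. It is a convex combination of the row differences $V_{y_k}-V_j$, $j\ne y_k$. Hence
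\[
\|w_k\|\le C\|\theta\|^{L-1},\qquad\ip{w_k}{z_k}\ge\min_{j\ne y_k}\big(F_{y_k}(X_k)-F_j(X_k)\big)\ge m_k\ge\tau .
\]
Multiplying one embedding by a positive scalar does not change the attention. Therefore
\begin{gather*}
\ip{E_s}{\nabla_{E_s}m_k}=Q_{ks}\ip{w_k}{E_s},\qquad\ip W{\nabla_Wm_k}=(L-1)\ip{w_k}{z_k},\\
\partial m_k/\partial o_s=Q_{ks}\ip{w_k}{E_s-z_k}.
\end{gather*}
The first two identities give $\ip{(\mE,W,0,0)}{\nabla\tau}\ge L\tau$, so $\|\nabla\tau\|\ge L\tau/\|\theta\|$. Thus \eqref{eq:clock} and \eqref{eq:prime} hold, and $(\log\|\theta\|)'\le1/(L\tau)$. Consequently, for some constant $C_2$,
\[
\|\theta\|\le C\tau^{1/L},\qquad\|\nabla\tau\|\ge c\tau^{1-1/L},\qquad\|w_k\|\le C_2\tau^{1-1/L}.
\]
In particular $\tau\to\infty$, by \eqref{eq:clock}.

Suppose that $\|E_s\|\le\tau^{1/L}/(2C_2)$. Then $\ip{w_k}{E_s}\le\tau/2$ for all $k$, so
\[
\|\nabla\tau\|\ge-\frac{\partial\tau}{\partial o_s}\ge\frac{\tau M_s}2,\qquad\text{and hence}\qquad\big|\|E_s\|'\big|\le\frac{C_2\tau^{1-1/L}M_s}{\|\nabla\tau\|^2}\le\frac{2C_2\tau^{-1/L}}{\|\nabla\tau\|}\le\frac C\tau .
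\]
For large $\tau$, this is less than the derivative of the threshold $\tau^{1/L}/(2C_2)$. A token that is below the threshold at one such time therefore stays below it, and integration gives $\|E_s\|=O(\log\tau)$. Any other token satisfies $\tau^{1/L}/(2C_2)<\|E_s\|\le C\tau^{1/L}$ at all late times. \qed

\end{document}
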